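\documentclass[reqno, a4paper, 11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{epigraph}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title[Perfect Secrecy in Few Words]{
    Perfect Secrecy in Few Words \\[3pt]
    \small{An Asymptotic Count}
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alice and Bob share finitely-supported side-information $Y$, correlated with a state $X$ that takes $n$ values. A public signal can tell Bob the state, and tell outsiders nothing, exactly when the largest column sum $c$ of the matrix $P_{Y\mid X}$ is at most one. How many values must that signal take? We show that the worst-case answer is $(1+o(1))\,n/(1-c)$ as $n\to\infty$, for every fixed $c\in(0,1)$, and uniformly as long as $1-c\geq(\log n)^{40}/n$. In this range the known construction, by Birkhoff--von Neumann decomposition, generically needs more than $n^2$.
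\end{abstract}

\maketitle

\begin{epigraphs}
    \qitem{
        Therefore, since brevity is the soul of wit,\\
        And tediousness the limbs and outward flourishes,\\
        I will be brief.
    }{W. Shakespeare}
\end{epigraphs}

\section{Introduction}
Alice observes a state $X$ with $n$ possible values. She and Bob both observe a second variable $Y$, whose joint distribution with $X$ is not theirs to choose.\footnote{All variables are finitely supported. We call the values of $Y$ \emph{keys} and the values of $Z$ \emph{signals}. Logarithms are natural unless a base is shown.} She must make a public announcement $Z$ from which Bob can deduce $X$ with certainty, but which on its own is independent of $X$. \citet{cfg2025} show that she can do so if and only if the \emph{load}
\[
    c=\max_y \sum_x P_{Y\mid X}(y\mid x)
\]
is at most one. We ask how large a vocabulary she needs.

It turns out that the load answers this question too. For fixed $c<1$ and $n\to\infty$, a vocabulary of
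\[
    (1+o(1))\,\frac{n}{1-c}
\]
signals is enough for every prior of load at most $c$, however many keys there are, and some such priors require that many. The same holds when $c$ varies with $n$, provided $1-c\geq(\log n)^{40}/n$. In the worst case, then, secrecy lengthens the announcement by $\log_2\frac{1}{1-c}+o(1)$ bits, compared with naming the state openly. At load one half, it costs one bit.

The lower bound comes from counting degrees of freedom. Suppose there are $m\approx n/c$ keys. For each signal, Alice chooses one probability per key, and secrecy ties these together with $n-1$ equations. She has about $m-n$ free parameters per signal, with which to match about $nm$ given probabilities. This takes about $nm/(m-n)\approx n/(1-c)$ signals.

The upper bound is the main work, and a different count suggests it. Imagine $N$ equally likely signals. The probability $P_{Y\mid X}(y\mid x)$ is enough to fill $NP_{Y\mid X}(y\mid x)$ of them, and on average it spills into one more. Different states cannot use the same signal with the same key, so each key calls for up to $cN+n$ distinct signals. These are available when $N\geq n/(1-c)$. The difficulty is to realize this budget at all keys at once, while giving every signal \emph{exactly} the same probability in every state. We build nearly all of the signals by a random scheduling process, and dispose of what remains with a few signals of rapidly decreasing probability.

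The one-time pad of \citet{shannon1949} uses $n$ signals, but relies on a uniform key independent of the state. For state-independent keys, \citet{ho2012} show that the entropy of the signal is at least $\log n$, and study its trade-off with key consumption when the key's distribution can be designed. For general priors, \citet{cfg2025} use one signal per term of a Birkhoff--von Neumann decomposition. This takes at most $(m-1)^2+1$ signals \citep{marcus1959} and, as we will see, generically more than $n^2$ when $c<1$. \citet{cheng2026} study what Bob can learn in the same setting when his action must also be plausibly deniable.

The closest quantitative work concerns the scheduling of packet switches. \citet{towles2003} and \citet{wu2009} separate integer from fractional parts to \emph{cover} a square matrix by few weighted permutation matrices, and arrive at the same budget $cN+n\leq N$. A cover, however, may leave a signal underused in some states, and here that would leak information. We borrow their separation, along with several rounding devices that are credited where they appear.

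A designer who builds private communication out of public announcements must supply a language for those announcements. Our result says that, with any fixed amount of slack in the feasibility condition, the language need only be a constant factor larger than the state space.

\section{The Theorem}
Fix a prior $P_{XY}$ with $n$ states of positive probability and $m$ keys. Let $P$ be the $n\times m$ row-stochastic matrix with entries $P_{xy}=P_{Y\mid X}(y\mid x)$.

\begin{definition}
A \textbf{scheme} is a finitely-supported distribution $Q_{XYZ}$ with $Q_{XY}=P_{XY}$, under which $X$ is a function of $(Y,Z)$ and $Z$ is independent of $X$.
\end{definition}

These are the requirements that \citet{cfg2025} call consistency, informativeness, and perfect secrecy. It is convenient to restate them for matrices. A \emph{line} of a matrix is a row or a column.

\begin{definition}
A nonnegative matrix is \textbf{balanced}, with \textbf{mass} $t>0$, if all its rows sum to $t$. Its \textbf{load} is its largest column sum divided by $t$.
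\end{definition}

Thus $P$ has mass one, and its load is the quantity in the introduction.

\begin{definition}
A \textbf{layer} is a balanced matrix with at most one positive entry in each column. For a balanced matrix $A$, we write $N(A)$ for the least number of layers that sum to $A$, or $\infty$ if there is no such sum.
\end{definition}

The least number of signals in a scheme is $N(P)$. To see this, associate with each signal $z$ the matrix with entries $Q_{YZ\mid X}(y,z\mid x)$. Consistency says that these matrices sum to $P$, informativeness that each has at most one positive entry per column, and perfect secrecy that each is balanced. Conversely, layers summing to $P$ define a scheme once row $x$ is weighted by $P_X(x)$. Note that $N$ is subadditive and unaffected by positive scaling.

Let $N^*(n,c)$ be the supremum of $N(P)$ over row-stochastic matrices with $n$ rows, any number of columns, and load at most $c$.

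\begin{theorem}\label{thm:main}
Let $n\geq2$ and $0<c\leq1$, and write $\gamma=1-c$.
\begin{enumerate}[label=(\roman*)]
\item For each $m>n$, every $n\times m$ row-stochastic matrix $P$ outside a closed null set satisfies
\[
    N(P)\geq n+\frac{(n-1)^2}{m-n+1}.
\]
Consequently, $N^*(n,c)\geq (n-1)^2/(\gamma n+2)$.
\item We always have $N^*(n,c)\leq 2n^2$. There is an absolute constant $C$ such that, whenever $\gamma n\geq(\log n)^{40}$,
\[
    N^*(n,c)\leq\left(1+\frac{C}{(\gamma n)^{1/40}}\right)\frac{n}{\gamma}.
\]
\end{enumerate}
In particular, $N^*(n,c)=(1+o(1))\,n/(1-c)$ as $n\to\infty$, uniformly over $0<c\leq1-(\log n)^{40}/n$.
\end{theorem}

Part (ii) rests on two propositions, proved in Section~\ref{sec:construction}. The first produces nearly all the signals and leaves a remainder with few non-integer entries. The second shows that such a remainder is cheap. All implied constants in this paper are absolute.

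\begin{proposition}\label{prop:bulk}
Let $n$ be sufficiently large, let $1/\eps$ be an integer with $1/\eps\geq\log n$, and let $\gamma\in(0,1)$ satisfy $\gamma n\geq\eps^{-35}$. Put
\[
    T=\lceil(1+\eps)n/\gamma\rceil,\qquad t_0=\lceil\eps^{10}T\rceil .
\]
Suppose $P$ is row-stochastic, with $n$ rows, at most $3n/\eps$ columns, and load at most $1-\gamma$. Then $TP$ is the sum of $T-t_0$ layers of mass one and a balanced matrix that has mass $t_0$, load at most $1-\eps\gamma/10$, and $O(\eps^9n)$ non-integer entries in each line.
\end{proposition}

\begin{proposition}\label{prop:remainder}
Let $\gamma\in(0,1)$, and let $d\geq1$ and $k\geq2$ be integers. Suppose $A$ is balanced, with integer mass $t$ and load at most $1-\gamma$. Suppose it has at most $M$ rows, at most $M$ columns, and at most $d$ non-integer entries in each line. Then
\[
    N(A)\leq t+O\!\left(\frac1\gamma\Big(kd+\frac Mk+\frac1\gamma\Big)\log^2\frac{2M}{\gamma}\right).
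\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf(Necessity)}. The real $n\times m$ matrices with equal row sums form a vector space of dimension $nm-n+1$. Every layer is supported on $\{(\tau(y),y)\}_y$ for some surjection $\tau$ from keys to states. The matrices with that support and equal row sums form a subspace of dimension $m-n+1$. Hence the sums of at most $N$ layers lie in finitely many subspaces, each of dimension at most $N(m-n+1)$. These subspaces are proper if
\[
    N<\frac{nm-n+1}{m-n+1}=n+\frac{(n-1)^2}{m-n+1},
\]
and they then meet the row-stochastic matrices in a closed null set.

Now take $m=\lfloor n/c\rfloor+1$. The uniform matrix has load $n/m<c$, so all row-stochastic matrices near it have load below $c$. Since $m-n+1\leq(\gamma n+2)/c$,
\[
    N^*(n,c)\;\geq\; n+\frac{c\,(n-1)^2}{\gamma n+2}
    \;\geq\;\frac{(\gamma+c)(n-1)^2}{\gamma n+2}
    \;=\;\frac{(n-1)^2}{\gamma n+2}.
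\]
For $\gamma>0$, this is at least $(1-4/(\gamma n))\,n/\gamma$.

{\bf(Sufficiency)}. Replacing two columns of $P$ by their sum cannot decrease $N(P)$. Indeed, any decomposition of the merged matrix gives one of $P$, by splitting each merged entry in its original proportions.

For the first bound, merge columns until any two have total sum above one. Then $m\leq2n-1$. The merged matrix is a convex combination of layers with entries in $\{0,1\}$, by the construction of \citet{cfg2025} or by Lemma~\ref{lem:injection} below. By Carath\'eodory's theorem, $n(m-1)+1\leq2n^2$ of them suffice.

For the second bound we may assume that $n$ is large, since otherwise the first bound suffices after enlarging $C$. Let $1/\eps=\lceil(\gamma n)^{1/40}\rceil$, so that $1/\eps\geq\log n$ and $\gamma n\geq2\eps^{-35}$. Replace $c$ by $\max\{c,\eps\}$. This multiplies $\gamma$ by at least $1-\eps$, so $\gamma n\geq\eps^{-35}$ still holds, and it is enough to prove $N(P)\leq(1+O(\eps))n/\gamma$.

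Merge columns as long as the load stays at most $c$. Afterwards at most one column has sum $c/2$ or less, so $m\leq2n/c+1\leq3n/\eps$. Apply Proposition~\ref{prop:bulk}. Then apply Proposition~\ref{prop:remainder} to the remainder, with $M=3n/\eps$, $d=O(\eps^9n)$, $k=\eps^{-5}$, and $\eps\gamma/10$ in place of $\gamma$. This gives
\[
\begin{aligned}
    N(P)&\leq (T-t_0)+t_0+O\!\left(\frac1{\eps\gamma}\Big(\eps^4n+\frac1{\eps\gamma}\Big)\log^2n\right)
    &&\text{(the two propositions)}\\[5pt]
    &\leq T+O\!\left(\frac{\eps^3n\log^2n}{\gamma}\right)
    &&(\gamma n\geq\eps^{-5})\\[5pt]
    &\leq(1+O(\eps))\,\frac n\gamma
    &&(\log n\leq1/\eps),
\end{aligned}
\]
as required.
\end{proof}

The dimension count also shows why a new construction is needed. In a Birkhoff--von Neumann scheme each layer is a multiple of a matrix with entries in $\{0,1\}$, and so contributes one dimension rather than $m-n+1$. For $m>n$, a generic prior therefore requires at least $nm-n+1>n^2$ such layers. The saving comes from letting a state use a signal with several keys, in freely chosen proportions.

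When the key is independent of the state and $c<1$, there is a short construction that works for every $n$. Let $N=\lceil n/(1-c)\rceil$, and tile a circle of length $N$ with one arc of length $NP_Y(y)\leq Nc/n$ for each key. In state $x\in\{1,\dots,n\}$, Alice rotates the realized key's arc by $xN/n$, draws a uniform point from it, and announces the unit interval containing that point. The signal is uniform in every state. The $n$ rotations of an arc are separated by gaps of at least $N(1-c)/n\geq1$, so Bob can tell which was used. When the arc lengths depend on the state, a common rotation is no longer available.

\section{The Construction}\label{sec:construction}

\subsection{Rounding}
We use one tail bound throughout. By Markov's inequality, if $\E e^{sW}\leq e^{\mu s^2}$ for all $|s|\leq1$, then
\begin{equation}\label{eq:tail}
    \Pr(|W|\geq\zeta\mu)\leq2e^{-\zeta^2\mu/4}\qquad\text{for }0<\zeta\leq1.
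\end{equation}
Suppose variables $\xi_i\in[0,1]$ are revealed in sequence, with conditional means $p_i$, and let $a_i\in[0,1]$ be constants. Then \eqref{eq:tail} applies to $W=\sum_ia_i(\xi_i-p_i)$ whenever $\sum_ia_i^2p_i\leq\mu$ surely, because $e^u\leq1+u+u^2$ for $|u|\leq1$.

The next lemma is the dependent rounding of \citet{gandhi2006}, with a concentration argument of the kind used by \citet{chekuri2010}.

\begin{lemma}\label{lem:injection}
Let $\Lambda$ be row-stochastic with load at most one. There is a random injection $\pi$ from rows to columns with $\Pr(\pi(x)=v)=\Lambda_{xv}$ and the following property. Give the columns any weights in $[0,1]$, and let $S$ be the total weight of the columns that $\pi$ hits, or of those it misses. Then \eqref{eq:tail} holds for $W=S-\E S$ and any $\mu\geq\E S$.
\end{lemma}

\begin{proof}
Consider the bipartite graph of entries strictly between $0$ and $1$. No row has degree one. If there is an edge, there is therefore a cycle, or a path joining two columns of degree one. Add $\theta$ and $-\theta$ alternately along it, where $\theta$ has mean zero and takes the two extreme values that keep all entries in $[0,1]$. This preserves the row sums and the expectation of each entry, and makes a further entry integral.

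The column sums $h_v$ are unchanged, except at the two ends of a path, where they move by opposite amounts. Each end column has only one positive entry, so its sum stays in $[0,1]$. Repeating the step yields $\pi$.

Let $w_v$ be the weights and put $u_v=e^{sw_v}-1$. The $u_v$ have a common sign and exceed $-1$, so $\prod_v(1+u_vh_v)$ is concave in $\theta$ at each step. Its expectation therefore never increases. In terms of the initial column sums, the weight of the columns hit satisfies
\[
    \E e^{sS}\leq\prod_v(1+u_vh_v)\leq\exp\big((s+s^2)\,\E S\big)\qquad\text{for }|s|\leq1.
\]
For the columns missed, use $1-h_v$ in place of $h_v$.
\end{proof}

We also need K\H{o}nig's theorem: the edges of a bipartite multigraph of maximum degree at most $s$ can be partitioned into $s$ matchings.

\begin{lemma}\label{lem:peel}
Let $B$ be balanced, with integer mass $s$ and load at most one. There is an integer matrix $B'$, a sum of $s$ layers of mass one, in which each entry and each column sum is that of $B$ rounded up or down.
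\end{lemma}

\begin{proof}
By the integrality of network flows, the entries and line sums of $B$ can be rounded simultaneously. The result is a bipartite multigraph in which rows have degree $s$ and columns have degree at most $s$. Each of the $s$ matchings given by K\H{o}nig's theorem covers every row, and so is a layer.
\end{proof}

\subsection{The bulk}
We first describe how each state would like to combine its probabilities into signals. We then decide, one signal at a time, which state holds each key. The probabilities themselves are filled in last.

\begin{proof}[Proof of Proposition~\ref{prop:bulk}]
Put $A=TP$ and
\[
    \delta=\eps^2,\qquad\eta=\eps^3,\qquad\beta=\eps^{10},\qquad
    g=\lceil\eps^{15}n\rceil,\qquad D=4g/\delta .
\]
The hypotheses give
\begin{equation}\label{eq:params}
    n\leq\gamma T\leq3n,\qquad \beta T\leq t_0\leq2\beta T,\qquad
    D\leq8\eta\beta n,\qquad\eta^2\beta g\gamma\geq\log^4n .
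\end{equation}
Call a probability \emph{negligible} if it is $\exp(-\Omega(\log^4n))$. Every union bound below is over polynomially many events in $n$.

\smallskip
{\bf(Step 1: bins)}. Regard each entry $A_{xy}$ as $\lfloor A_{xy}\rfloor$ \emph{units} of size one and, if it is not an integer, one \emph{piece} whose size is its fractional part. Divide the pieces of each state into $1/\delta$ classes, according to the interval $[j\delta,(j+1)\delta)$ containing their size. Sort each class by size and cut it into consecutive \emph{groups} of $g$ pieces, leaving at most one short group.\footnote{This is the linear grouping of \citet{vega1981}.}

Fix a class, and let $\alpha_i$ and $\alpha_i^+$ be the smallest and largest sizes in its $i$th complete group. Because the class is sorted, $\sum_i(\alpha_i^+-\alpha_i)\leq\delta$. Starting from a uniformly random point of $[0,1)$, lay closed intervals $I_i$ of length $\alpha_i$ end to end. From the same point, lay intervals $I_i^+$ of length $\alpha_i^+$ end to end. Then
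\[
    I_i^+\subseteq I_i+[0,\delta].
\]
\emph{Attach} group $i$ to each interval $[e,e+1)$, $e\in\mathbb Z$, that meets $I_i+[0,\delta]$. There are at most three of these, and $1+\alpha_i+\delta$ in expectation.

The intervals $[e,e+1)$ with a group attached are the \emph{bins} of the class. A bin is \emph{full} if it is covered by the $I_i$, and \emph{spare} otherwise. If there is a short group, attach it to an additional spare bin of its own, and pad it to $g$ pieces with pieces of size zero. Each padding piece is placed in a new zero column of $A$. We treat these columns as keys and delete them at the end.

A class has at most four spare bins. Its number of full bins lies between $\sum_i\alpha_i-2$ and $\sum_i\alpha_i$, and its total size lies between $g\sum_i\alpha_i$ and $g(\sum_i\alpha_i+\delta+1)$. Summing over classes, each state satisfies
\begin{equation}\label{eq:rowtotals}
    T-D\leq\#\text{units}+g\cdot\#\text{full bins}\leq T,
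    \qquad g\cdot\#\text{spare bins}\leq D.
\end{equation}

For each bin and each group attached to it, create a \emph{pool} with one \emph{token} for each piece of the group. A token sits at the key of its piece. The $g$ tokens of a pool sit at distinct keys, and each bin has at most one token at any key.

Let $L_y$ be the number of tokens at key $y$, and let $F_y=T-\sum_x\lfloor A_{xy}\rfloor$. Let $\sigma_y\leq n$ be the total size of the pieces at $y$. Choosing the starting points independently makes $L_y$ a sum of $n$ independent variables in $[0,3]$, with mean at most $(1+\delta)n+\sigma_y$. By \eqref{eq:tail}, we can fix the starting points so that $L_y\leq(1+2\delta)n+\sigma_y$ for every $y$. The bound on the load gives $F_y\geq\gamma T+\sigma_y\geq(1+\eps)n+\sigma_y$. Hence
\begin{equation}\label{eq:budget}
    L_y\leq(1-\eps/3)F_y,\qquad L_y\leq3\gamma T,\qquad F_y\geq\gamma T.
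\end{equation}

\smallskip
{\bf(Step 2: one round)}. We run $T-t_0$ rounds, one per signal, while a clock $t$ counts down from $T$ to $t_0$. Each bin starts with $g$ uses, and a use removes one token from each of its pools. When the clock reads $t$, let
\begin{itemize}
\item $H_{xy}(t)$ be the number of unused units of $A_{xy}$, and $F_y(t)=t-\sum_xH_{xy}(t)$;
\item $\mu_b(t)$ be the number of uses left to bin $b$, which is also the size of each of its pools;
\item $L_y(t)$ be the number of unused tokens at $y$.
\end{itemize}
We call $\mu_b(t)$, $F_y(t)$ and $L_y(t)$ \emph{stocks}, and assign them the \emph{scales} $g/T$, $F_y/T$ and $\gamma$ respectively. The process is \emph{on track} at $t$ if every stock $S$, with scale $v$, satisfies
\begin{equation}\label{eq:track}
    \left|\frac{S(t)}t-\frac{S(T)}T\right|\leq\eps^2v.
\end{equation}
It halts if it goes off track. While it is on track, \eqref{eq:params} and \eqref{eq:budget} give
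\begin{equation}\label{eq:ontrack}
\begin{gathered}
    \mu_b(t)\geq\beta g/2,\qquad F_y(t)\geq(1-\eps^2)\gamma t,\qquad D=O(\eta F_y(t)),\\
    L_y(t)\leq4\gamma t,\qquad L_y(t)\leq(1-\eps/4)F_y(t).
\end{gathered}
\end{equation}

A round starting on track at $t>t_0$ has three stages.

\emph{First, each state draws a unit or a full bin.} Let $t_x$ be the number of unused units of $x$ plus the number of uses left to its full bins. This falls by one per round, so $t-D\leq t_x\leq t$ by \eqref{eq:rowtotals}. Form a row-stochastic matrix whose columns are the keys and the full bins. Row $x$ has entry $H_{xy}(t)/t_x$ at key $y$, and $\mu_b(t)/t_x$ at each of its own full bins $b$. Write the sum of column $y$ as $1-f_y$. Then
\begin{equation}\label{eq:free}
    \frac{F_y(t)-D}{t}\leq f_y\leq\frac{F_y(t)}t,
    \qquad\text{so}\qquad f_y=(1+O(\eta))\frac{F_y(t)}t\geq\frac\gamma2 .
\end{equation}
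The matrix thus has load at most one, and we draw $\pi$ from Lemma~\ref{lem:injection}. A state sent to a key draws one of its units at that key. A key missed by $\pi$ is \emph{free}, which happens with probability $f_y$.

\emph{Second, each state may draw a spare bin as well.} Independently of $\pi$ and of the other states, it draws at most one, choosing its spare bin $b$ with probability $\mu_b(t)/t$. If it draws one, we say the round is \emph{doubled} for that state. By \eqref{eq:rowtotals} and \eqref{eq:track}, this has probability at most $\omega=2D/T$.

For a pool $G$, write $b(G)$ for its bin, and write $y\in G$ if $G$ still has a token at $y$. Define
\[
    W_G=\sum_{y\in G}\frac{\mathbf 1[y\text{ is free}]}{f_y},
    \qquad
    U_y=\sum_{G\ni y}\frac{\mathbf 1[b(G)\text{ is drawn}]}{\mu_{b(G)}(t)} .
\]
Then $\E W_G=\mu_{b(G)}(t)$ and $\E U_y=(1+O(\eta))L_y(t)/t\leq5\gamma$. Call the draws \emph{typical} if
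\[
    |W_G-\E W_G|\leq\eta\,\E W_G\quad\text{for all }G,
    \qquad
    |U_y-\E U_y|\leq\eta\gamma\quad\text{for all }y.
\]
Lemma~\ref{lem:injection} applies to $\gamma W_G/2$, whose mean is at least $\beta g\gamma/4$. It also applies to the part of $\beta gU_y/2$ that comes from full bins. The part from spare bins is a sum of independent variables in $[0,1]$, and both parts have mean at most $3\beta g\gamma$. Each deviation therefore has probability $\exp(-\Omega(\eta^2\beta g\gamma))$, which is negligible. We condition the first two stages on the draws being typical. This changes any probability by a negligible amount, and increases none by more than a factor of two.

\emph{Third, each pool of each drawn bin picks a token at a free key.} Form a matrix whose rows are these pools and whose columns are the free keys, with entry $1/(f_yW_G)$ when $y\in G$ and zero otherwise. It is row-stochastic. By typicality, \eqref{eq:ontrack} and \eqref{eq:free}, column $y$ sums to
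\begin{equation}\label{eq:tokenload}
    (1+O(\eta))\frac{U_y}{f_y}
    =\frac{L_y(t)/t+O(\eta\gamma)}{f_y}
    =\frac{L_y(t)}{F_y(t)}+O(\eta)\leq1 .
\end{equation}
Lemma~\ref{lem:injection} now picks the tokens, at distinct keys. The drawn units, bin uses and tokens are removed, and the round ends. Each key has been used by at most one state.

\smallskip
{\bf(Step 3: all rounds)}. Let $S$ be a stock with scale $v$. In the round starting at $t$ it falls by some $\xi_t\in\{0,1\}$, whose conditional mean is
\[
    p_t=S(t)/t+O(\eta v)\leq5v .
\]
For $\mu_b$ this holds because $t_x=(1+O(\eta))t$. For $F_y$, which falls exactly when $y$ is free, it is \eqref{eq:free}. For $L_y$, multiply \eqref{eq:tokenload} by the probability that $y$ is free. Now
\[
    \frac{S(t-1)}{t-1}-\frac{S(t)}t=\frac{S(t)/t-p_t}{t-1}-\frac{\xi_t-p_t}{t-1}.
\]
Over any initial run of rounds, the first terms sum to $O(\eta v\log(1/\beta))$. For the second terms, set $\xi_t=p_t=0$ after a halt, and apply \eqref{eq:tail} with $a_t=t_0/(t-1)$ and $\mu=10vt_0$. Since $vt_0\geq\beta g$, all their partial sums are at most $\eta v$ in absolute value, except with negligible probability. The two contributions together are less than $\eps^2v$. So, except with negligible probability, the process is on track all the way to $t_0$.

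We also claim that, except with negligible probability:
\begin{enumerate}[label=(\alph*)]
\item each full bin is drawn in at most $\beta g$ rounds that are doubled for its state;
\item each key is used at most $8D$ times, through a unit or a token of a full bin, by a state for which the round is doubled.
\end{enumerate}
For (a), the conditional probability in each round is at most $2\cdot(2g/T)\,\omega$. These sum to at most $4g\omega\leq\beta g/2$.

For (b), fix $y$. Given typical draws, the probability that state $x$ uses $y$ through a unit or a token of a full bin depends on $\pi$ alone, and these probabilities sum over $x$ to at most one. Before conditioning on typicality, the spare bins are drawn independently of $\pi$. The conditional probability in each round is thus at most $2\omega$, and these sum to at most $4D$. Both claims follow from \eqref{eq:tail}.

Fix an outcome that is on track at $t_0$ and satisfies (a) and (b).

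\smallskip
{\bf(Step 4: the layers)}. Fix a state. Its \emph{items} are its pieces and the units it used. Join each unit to the round in which it was used, and each piece to the rounds in which its tokens were used. A \emph{flow} assigns nonnegative amounts to these edges, so that each item sends at most its size and each round receives at most one.

One flow fills every round. A round in which a unit was drawn takes that unit. A round in which the full bin $[e,e+1)$ was drawn takes $|I_i\cap[e,e+1)|$ from the piece whose token was picked for group $i$ in that bin. A piece has one token per bin, so it sends at most $\alpha_i$ in total.

Call an item \emph{settled} if it is a unit used in an undoubled round, or a piece all of whose tokens were used, with those of full bins used in undoubled rounds. A second flow empties every settled item, and uses no others. A unit, or a piece of a short group, goes entirely to its one round. A piece of complete group $i$ is divided among its tokens in proportion to the lengths $|I_i^+\cap[e,e+1)|$. A doubled round then receives only through its spare bin, and any other round through its one unit or full bin. The $I_i^+$ do not overlap, so no round receives more than one.

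Augment the second flow to a maximum flow. Augmenting paths never reduce what an item sends, and the first flow shows that a maximum flow fills every round. We obtain a single flow that fills every round and empties every settled item.\footnote{This is the flow version of a theorem of \citet{mendelsohn1958}.}

Do this for every state. For each round, record at $(x,y)$ the amount it receives from the item of state $x$ at key $y$. This is a layer of mass one. Subtracting all $T-t_0$ layers from $A$ leaves a balanced matrix $A'$ of mass $t_0$. Its entry at $(x,y)$ is the integer $H_{xy}(t_0)$, plus whatever is left of the unsettled items there.

By (b), column $y$ has at most $L_y(t_0)+8D=O(\beta n)$ unsettled items. Each has size at most one, so by \eqref{eq:ontrack} the column sums to at most
\[
    t_0-F_y(t_0)+L_y(t_0)+8D\;\leq\;t_0-\frac\eps5F_y(t_0)\;\leq\;\Big(1-\frac{\eps\gamma}{10}\Big)t_0 .
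\]
A row has at most $D$ doubled rounds, and so at most $D$ unsettled units. It has at most $9n/(\eps g)+1/\delta$ pools. By (a), each pool accounts for at most $\mu_b(t_0)+\beta g=O(\beta g)$ unsettled pieces. Thus every line of $A'$ has $O(\beta n/\eps)=O(\eps^9n)$ non-integer entries.
\end{proof}

\subsection{The remainder}
We begin with matrices that have few \emph{positive} entries. Repeated rounding makes what is left of such a matrix very small, but need not make it vanish. We therefore set aside in advance a part that can take up any small leftover, in the spirit of the absorbing method of \citet{rodl2006}.

\begin{lemma}\label{lem:sparse}
Let $\gamma\in(0,1)$. If $P$ is balanced, with $n$ rows, load at most $1-\gamma$, and at most $d$ positive entries in each line, then
\[
    N(P)=O\!\left(\frac d\gamma\log^2\frac{2nd}{\gamma}\right).
\]
\end{lemma}

\begin{proof}
Scale $P$ to have mass one, and put
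\[
    \lambda=\frac1{2nd},\qquad K=\Big\lceil\frac{5d}\gamma\Big\rceil,\qquad
    J=\Big\lceil\log_2\frac K\lambda\Big\rceil,\qquad s=\Big\lceil\frac{4dJ}\gamma\Big\rceil .
\]
We show that $N(P)\leq Js+K$.

\smallskip
{\bf(Setting aside)}. Consider the polytope of nonnegative matrices that have the same line sums as $P$ and vanish wherever $P$ does. Its dimension is less than $nd$. By Carath\'eodory's theorem it has a vertex $V$ with $P\geq V/(nd)$. The support of $V$ is a forest, since a cycle would allow a perturbation in both directions. Write $P=\lambda V+(1-\lambda)P_0$, where $P_0$ is in the same polytope.

\smallskip
{\bf(Halving)}. Suppose $P_j$ is row-stochastic, vanishes wherever $P$ does, and has load at most $1-\gamma/2$. The row sums of the entrywise floor $\lfloor2sP_j\rfloor$ lie in $[2s-d,2s]$. Rescale each row to have sum $s$, and call the result $B$. The scaling factors lie between $1/2$ and $s/(2s-d)\leq1$. Since $d\leq\gamma s$, the load of $B$ is at most one.

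Take $B'$ from Lemma~\ref{lem:peel}, so that $B'\leq\lfloor2sP_j\rfloor$, and put $P_{j+1}=2P_j-B'/s$. This matrix is row-stochastic and vanishes wherever $P$ does. A column with sum $q$ in $P_j$ has sum at least $sq-d/2-1$ in $B'$, and so at most $q+2d/s$ in $P_{j+1}$. By the choice of $s$, the step can be taken $J$ times.

It follows that $P$ is the sum of $Js$ layers and $\lambda V+(1-\lambda)2^{-J}P_J$. After scaling by $K/\lambda$, the last matrix becomes $KV+R$. Here $R$ is balanced with mass $r\leq1$, and has at most $d$ positive entries per column.

\smallskip
{\bf(Absorbing)}. On a circle of length $K$, choose an arc $I_{xy}$ of length $KV_{xy}$ for each positive entry of $V$. We require that the arcs of each state tile the circle, and that the arcs of each key be separated by gaps of length at least five. Each requirement can be met on its own, as $\gamma K\geq5d$. To meet them all, visit the states and keys of each tree outward from a root. On reaching a state or key, at most one of its arcs has been placed, and a valid arrangement of its arcs can be rotated to agree with that one.

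Index $K$ signals by $z=0,\dots,K-1$. Reserve the pair $(y,z)$ for state $x$ if $[z,z+1]$ is within distance one of $I_{xy}$. Because of the gaps, no pair is reserved twice. At key $y$, state $x$ reserves at most $KV_{xy}+4$ signals, so at least $\gamma K-4d\geq d$ signals are unreserved. Place each positive entry of column $y$ of $R$ at a different unreserved signal.

Let $r_{xz}\leq r$ be the total that row $x$ has now placed at signal $z$. The numbers $1+r/K-r_{xz}$ are nonnegative and sum over $z$ to $K$. Starting from $0$, cut the circle into consecutive arcs $C_{xz}$ of these lengths. Each cut point is within $r\leq1$ of the corresponding integer, so $C_{xz}\subseteq[z-1,z+2]$. Add $|I_{xy}\cap C_{xz}|$ to the $(x,y)$ entry of signal $z$. This amount is positive only if $(y,z)$ is reserved for $x$. Each signal is now a layer of mass $1+r/K$, and these $K$ layers sum to $KV+R$.
\end{proof}

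It remains to pass from few non-integer entries to few positive entries. We keep a sparse, representative sample of the integer part and remove the rest by Lemma~\ref{lem:peel}.

\begin{proof}[Proof of Proposition~\ref{prop:remainder}]
Multiply $A$ by the least positive integer that brings its mass $T$ to at least $8kd/\gamma$. This creates no new non-integer entries, and $T\leq t+8kd/\gamma$. Put
\[
    w=\lfloor\gamma T/(8k)\rfloor\geq d,\qquad E=A-\lfloor A\rfloor .
\]
Each line of $E$ sums to at most $w$.

\smallskip
{\bf(Sampling)}. Cut each entry of $\lfloor A\rfloor$ into chunks of size $w$ and at most one smaller chunk. A line has at most $M+T/w$ chunks. In each line, sort the chunks by decreasing size and divide them into consecutive runs of $k$, the last possibly shorter.\footnote{Sorted runs are used in this way by \citet{shmoys1993}.} Regard each chunk as an edge joining its row run to its column run. By K\H{o}nig's theorem, the chunks split into $k$ matchings.

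Each matching takes one chunk from every run of length $k$, and at most one from a shorter run. Because the runs are sorted, the totals that two matchings take from a line differ by at most $w$. Let $S\leq\lfloor A\rfloor$ be the integer matrix formed by one matching. Each line sum of $S$ is then within $w$ of $1/k$ times that of $\lfloor A\rfloor$. The number of positive entries in a line of $S$ is at most
\[
    \frac{M+T/w}{k}+1\leq\frac Mk+\frac{16}\gamma+1 .
\]

{\bf(Removing the rest)}. Let $t'=\lceil T/k\rceil-2w$, and write $S_x$ and $E_x$ for row sums. Then $t'\leq S_x\leq T/k+w$, and so
\[
    \theta_x=\frac{t'-E_x}{S_x}\in\Big[1-\frac{4kw}T,\,1\Big].
\]
Define $B_{xy}=\lfloor A_{xy}\rfloor-\theta_xS_{xy}$. This matrix is balanced with mass $T-t'$. A column with sum $a\leq(1-\gamma)T$ in $\lfloor A\rfloor$ has, in $B$, sum at most
\[
    a-\Big(1-\frac{4kw}T\Big)\Big(\frac ak-w\Big)
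    \leq\Big(1-\frac1k\Big)a+5w
    \leq\Big(1-\frac1k\Big)T\leq T-t' .
\]
Lemma~\ref{lem:peel} gives a sum $B'$ of $T-t'$ layers of mass one, with $\lfloor A\rfloor-S\leq B'\leq\lfloor A\rfloor$.

The difference $A'=A-B'$ satisfies $0\leq A'\leq S+E$. Its mass is $t'\geq(1-\gamma/4)T/k$, and its column sums are at most
\[
    (1-\gamma)T/k+2w\leq(1-3\gamma/4)T/k.
\]
So $A'$ has load at most $1-\gamma/2$. Each of its lines has at most $\min\{M,\,M/k+16/\gamma+1+d\}$ positive entries. Since $N(A)\leq T+N(A')$, Lemma~\ref{lem:sparse} completes the proof.
\end{proof}

\section{Conclusion}
The largest column sum of the conditional matrix decides whether Alice can inform Bob in secret. We have shown that it also fixes, asymptotically and in the worst case, how many signals she needs: $n/(1-c)$, provided $1-c\geq(\log n)^{40}/n$. We have not tried to optimize the exponent, and the error term is small only for very large $n$. Closer to the boundary $c=1$, our bounds determine the answer only to within a factor of $O((\log n)^{40})$. We do not know whether $\lceil n/(1-c)\rceil$ signals suffice for every $n$ and every $c<1$, as they do when the key is independent of the state.

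\end{document}
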